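# More Than $n/(d+2)$ Experts Eliminate All Bad Local Minima of a Softmax Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a mixture of experts is a non-convex problem on which local search can get stuck. We determine how many experts remove the bad local minima of a softmax-gated mixture of linear experts. For almost every dataset of $n$ samples in dimension $d$ above an absolute constant, every local minimum of the squared loss has zero loss once there are more than $n/(d+2)$ experts. This threshold is exact for mixtures of at least four experts. For vector outputs of any dimension, $n/(d+1)$ experts suffice.

## 1 Introduction

A mixture of experts combines simple predictors through a trained softmax gate. The model goes back to [1], and its descendants are standard parts of large networks [2]. The gate and the experts are coupled, and both EM and gradient descent are known to get stuck at poor solutions [3]. It is natural to ask whether additional experts remove the bad local minima, and how many are needed.

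Existing guarantees rely on a model for the data. For a teacher with Gaussian inputs, the experts can be recovered by tensor methods [3] or through specially designed losses [4]. Gradient descent has been analyzed on clustered data [5]. Most recently, [6] proved global convergence of over-parameterized gradient EM on the population loss, for well-separated Gaussian gates and a data-dependent initialization. None of these works describes all local minima of the ordinary training loss.

Results on ordinary networks do not settle the question either. With $n$ neurons there are no spurious valleys [7], but bad local minima exist at arbitrarily large width. For sigmoid networks in dimension one, they exist for a set of labels of positive measure [8]. With about $n/d$ neurons, positive results use artificial dropout noise [9], cover only most activation regions [10], or take quadratic activations [11]. A regularized exponential neuron removes bad local minima [12], but it changes the objective.

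### 1.1 Our Contributions

We study the unmodified squared loss of the softmax mixture, with no teacher and no prescribed input distribution.

- For almost every dataset with scalar labels in dimension $d\ge d_0$, every local minimum has zero loss when the number $m$ of experts satisfies $m>n/(d+2)$. The sample size $n$ is arbitrary. To our knowledge, no earlier result covers all local minima of this loss.
- The threshold is exact. For $4\le m\le n/(d+2)$, bad local minima exist on an open set of datasets.
- For any output dimension, $m\ge n/(d+1)$ makes every non-optimal critical point a strict saddle. For any $m$, no two experts share their gate weights at a local minimum of positive loss.

Section 2 fixes notation, Section 3 states the main result, and Section 4 gives extensions. Section 5 explains the proof and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

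**Mixtures of experts.** Let $D=d+1$ and $\bar x=(1,x)$ for $x\in\mathbb R^d$. A mixture of $m$ experts with outputs in $\mathbb R^k$ is
$$f(x;\theta)=\sum_{j=1}^m g_j(x)\,U_j\bar x,\qquad g_j=\frac{e_j}{Z},\qquad e_j(x)=\exp(w_j^\top x+b_j),\qquad Z=\sum_j e_j .$$
All of $U_j\in\mathbb R^{k\times D}$, $w_j\in\mathbb R^d$ and $b_j\in\mathbb R$ are trained.

**Loss and residuals.** For a dataset $(X,Y)=(x_i,y_i)_{i=1}^n$, let
$$L(\theta)=\frac12\sum_{i=1}^n\|f(x_i;\theta)-y_i\|^2 .$$
The residual matrix $\Lambda\in\mathbb R^{n\times k}$ has rows $f(x_i;\theta)-y_i$ and columns $\lambda^1,\dots,\lambda^k$. We write $\lambda=\lambda^1$. A local minimum is *bad* if it is not global. A critical point is *second-order* if $\nabla^2L\succeq0$, and is a *strict saddle* otherwise.

**Gate moments.** For $\alpha\in(\mathbb R^D)^m$, write $\alpha_j(x)=\alpha_j^\top\bar x$. The last $d$ entries of $\alpha_j$ are its *slope*. Define
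$$f_\alpha=\sum_jg_j\,\alpha_j(x),\qquad \operatorname{Cov}(\alpha,\alpha')=\sum_jg_j\,\alpha_j(x)\alpha'_j(x)-f_\alpha f_{\alpha'} .$$
The derivative of $f_\alpha$ when the gate parameters $(b_j,w_j)$ move in direction $\alpha'$ is $\operatorname{Cov}(\alpha,\alpha')$. The *feature matrix* $\Psi\in\mathbb R^{n\times mD}$ and the matrices $H_j$ are given by
$$\Psi\alpha=(f_\alpha(x_i))_{i\le n},\qquad H_j=\sum_i\lambda_i\,g_j(x_i)\,\bar x_i\bar x_i^\top .$$

## 3 Main Result

### 3.1 Assumptions

**Assumption 1 (Dimension).** Either $d\ge d_0$, where $d_0$ is an absolute constant, or $n\le(d+1)(d+2)/2$.

The proof gives a large value of $d_0$, which we have not optimized. It does not depend on $n$, $m$ or $k$.

**Assumption 2 (Generic data).** The dataset lies outside a Lebesgue null subset of $\mathbb R^{n(d+k)}$ that depends only on $n,m,d,k$.

This holds with probability one after adding arbitrarily small Gaussian noise to the inputs and labels of any dataset.

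### 3.2 Main Result

**Theorem 1.** *Under Assumptions 1 and 2, if $m\,(k(d+1)+1)>nk$, then every local minimum of $L$ has zero loss and is therefore global. For scalar outputs, the condition is $m>n/(d+2)$.*

**Remarks:** (i) At the scalar threshold, the model has about $2n$ parameters. (ii) The threshold lies below $n/(d+1)$, the number of experts needed to interpolate with a fixed gate. (iii) For $m\ge n/(d+1)$, zero loss is attained (Corollary 1). For smaller $m$ covered by the theorem, either zero loss is attained or $L$ has no local minimum.

The next theorem shows that one expert fewer is not enough.

**Theorem 2.** *Let $k=1$, $d\ge3$ and $4\le m\le n/(d+2)$. There is a nonempty open set of datasets for which $L$ has a bad local minimum.*

Hence, for $k=1$, $d\ge d_0$ and $m\ge4$, almost every dataset is free of bad local minima if and only if $m>n/(d+2)$.

## 4 Extensions

### 4.1 Any Number of Experts

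In an ordinary network, duplicating a unit can carry a bad local minimum to every larger width [13]. This cannot happen in a softmax mixture, however few experts it has.

**Proposition 1.** *Under Assumptions 1 and 2, for any $m$, the matrix $\Psi$ has full column rank at every second-order critical point of positive loss. In particular, $w_1,\dots,w_m$ are distinct there.*

### 4.2 Saddle Points

**Corollary 1.** *Under Assumptions 1 and 2, if $m\ge n/(d+1)$, then $\min L=0$ and every critical point of positive loss is a strict saddle.*

### 4.3 Classification with Soft Labels

Regard $(0,f)$ as the logits of $k+1$ classes, and $y_i$ as the target probabilities of the last $k$ classes. The cross-entropy is $A(f)-y^\top f$, where $A(f)=\log(1+\sum_he^{f_h})$.

**Proposition 2.** *Theorem 1 and Proposition 1 hold for this loss, with "zero loss" meaning that all target probabilities are matched and "positive loss" meaning that some are not.*

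## 5 Proof Idea

### 5.1 Important Lemmas

The first lemma concerns a single dataset.

**Lemma 1.** *Suppose that $m(kD+1)>nk$ and that any $D$ or fewer inputs are affinely independent. Let $\theta$ be a local minimum with injective $\Psi$ at which $n'\ge1$ samples have nonzero residual. Then there is $\beta\in\mathbb R^m\setminus\{0\}$ with $\beta_m=0$ such that $\sum_j\beta_jg_j$ takes at most $n'/(d+2)$ values on those samples.*

The other lemmas concern a *regular family*. This is an open ball $\Omega$ of datasets together with a second-order critical point $\theta(X,Y)$ that is analytic, is definable (Appendix A), and has $\lambda_i\ne0$ for all $i$.

In such a family we merge experts with equal $w_j$, by adding their weights $e^{b_j}$ and averaging their matrices $U_j$ with these weights. This preserves $f$ and criticality. Let $r$ be the number of merged experts, and let $\Psi,g_j,H_j$ now refer to them. We normalize $(b_r,w_r)=0$ and collect the other gate parameters in $V\in\mathbb R^{(r-1)D}$.

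**Lemma 2.** *In a regular family, $\Psi$ is injective and $rD<n$. If expert $j$ arose from a merger, then $H_j=0$.*

**Lemma 3.** *Consider a regular family with $d\ge d_0$ and $n>D(D+1)/2$. Let $G$ be an analytic function of $x$ determined by $V$ and $p$ further real parameters that are analytic on $\Omega$. If $G(x_i)=0$ throughout $\Omega$ for more than $24n/25+p$ indices $i$, then $G\equiv0$.*

**Lemma 4.** *Under Assumption 1, no $H_j$ vanishes throughout a regular family. Hence $r=m$.*

### 5.2 Proof Sketch of Lemmas 1 and 2

The numerator and denominator of $f$ are linear in $(e^{b_j}U_j,e^{b_j})$. Above the threshold, a local minimum therefore lies on a segment of local minima. Expanding stationarity along this segment shows that residual moments of every order vanish, and Lagrange interpolation then isolates groups of samples. This use of vanishing moments and interpolation follows [12].

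For Lemma 2, a direction in $\ker\Psi$ has zero curvature, so its cross terms with the gate vanish. A similar observation for duplicated units appears in [14]. Varying the inputs then shows that an exponential polynomial vanishing on the data also has vanishing derivatives there. Exponentials reproduce under differentiation, so this polynomial is zero.

### 5.3 Proof Sketch of Theorem 1

If the theorem fails on a set of positive measure, it yields a regular family. The main difficulty is to exclude duplicated gates. They impose the extra equations $H_j=0$, and we must show that these do not already follow from stationarity.

Counting parameters as in [15] is insufficient, because the model can have more parameters than samples. We use Ax's theorem [16], which was also applied to attention networks in [17], to differentiate the equations with all gate values held fixed. The resulting algebraic problem gives Lemmas 3 and 4. Finally, the function in Lemma 1 takes the same value too often to be compatible with Lemma 3.

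## 6 Conclusions

In high dimension and on generic data with scalar labels, a softmax mixture of $m\ge4$ linear experts loses its bad local minima exactly when $m>n/(d+2)$. The case of small $d$ with large $n$ remains open. Our results concern finite parameters and dense routing. They do not exclude training trajectories along which the gates diverge, and they do not cover top-$k$ routing or the mixture likelihood.

# Appendix

## A Notations and Important Lemmas

**Definability.** "Definable" means first-order definable, with real parameters, in the real exponential field. This structure is o-minimal and has definable choice and analytic cell decomposition [18–20]. We use two consequences.

- A definable set of positive measure contains a ball.
- From a definable family of nonempty sets indexed by a ball, one can select elements definably, and analytically on a smaller ball.

All selections below are made in this way. We shrink $\Omega$ finitely often without comment, so that each rank considered is constant and each scalar function considered vanishes everywhere or nowhere. We also assume that any $D$ or fewer of the $\bar x_i$, and any $D(D+1)/2$ or fewer of the $\bar x_i\bar x_i^\top$, are linearly independent. These conditions fail only on a closed null set.

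**Dimensions.** For tuples $a,\eta$ of analytic functions on $\Omega$, let $\dim(a)$ be the rank of the differential $\delta a$. Put $\dim(a\mid\eta)=\dim(a,\eta)-\dim(\eta)$, which is the rank of $\delta a$ on $\ker\delta\eta$. Transcendence degrees are taken over $\mathbb R$.

**Lemma 5** (cf. [15]). *Let $G_\eta$ be a nonzero analytic function on $\mathbb R^d$, possibly complex-valued, determined by $\eta$. If $G_\eta(x_i)=0$ on $\Omega$ for all $i\in I$, then $|I|\le nd-\dim(X\mid\eta)\le\dim(\eta)$.*

**Proof.** On a level manifold of $\eta$, each $x_i$ with $i\in I$ stays in a fixed set with empty interior. So $\dim(x_i\mid\eta)\le d-1$. Summing over $i$ gives $\dim(X\mid\eta)\le nd-|I|$. The second inequality follows from $\dim(X,\eta)\ge nd$. ∎

Ax's theorem [16, Theorem 3] states that if analytic functions $z_1,\dots,z_\ell$ on $\Omega$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}\mathbb R(z,e^z)\ge\ell+\dim(z)$.

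**Lemma 6.** *Let $z$ be a tuple of polynomials in $(a,\eta)$, and let $\mathbb F=\mathbb R(a,\eta,e^z)$. The derivations of $\mathbb F$ that vanish on $\mathbb R(\eta,e^z)$ form an $\mathbb F$-vector space of dimension at least $\dim(a,\eta)-\operatorname{trdeg}\mathbb R(\eta)$. Each is determined by its values on $a$.*

**Proof.** Let $\ell$ be the dimension of the $\mathbb Q$-span of $z$ modulo constants. Then $\operatorname{trdeg}\mathbb R(\eta,e^z)\le\ell+\operatorname{trdeg}\mathbb R(\eta)$, and Ax's theorem gives $\operatorname{trdeg}\mathbb R(z,e^z)\ge\ell+\dim(z)$.

Choose $\dim(a,\eta)-\dim(z)$ entries of $(a,\eta)$ whose differentials are independent modulo $\delta z$. They are algebraically independent over $\mathbb R(z,e^z)$, since differentiating a relation of least degree would give one of lower degree. So $\operatorname{trdeg}\mathbb F\ge\ell+\dim(a,\eta)$. In characteristic zero, the space of derivations has dimension equal to the relative transcendence degree. ∎

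**Lemma 7.** *Suppose that a set of datasets of positive measure admits second-order critical points with $\Lambda\ne0$ and a given definable property. Then some analytic selection of such points becomes a regular family after discarding the samples with zero residual and rotating the outputs.*

**Proof.** Select $\theta$ analytically on a ball. Let $I$ index the nonzero rows of $\Lambda$, let $L_I$ be the loss on these samples, and let $J_i$ be the Jacobian of $f(x_i;\theta)$ in $\theta$. Then
$$\nabla L_I=0,\qquad \nabla^2L=\nabla^2L_I+\sum_{i\notin I}J_i^\top J_i .$$
For $i\notin I$, put $T_i=\partial\theta/\partial y_i$. Differentiating $\nabla L_I=0$ gives $\nabla^2L_I\,T_i=0$. For $l\notin I$, differentiating $f(x_l;\theta)=y_l$ shows that $J_lT_i$ is the identity if $l=i$ and zero otherwise.

For any direction $\zeta$, the vector $\zeta'=\zeta-\sum_{i\notin I}T_iJ_i\zeta$ therefore satisfies
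$$\zeta^\top\nabla^2L_I\,\zeta=\zeta'^\top\nabla^2L\,\zeta'\ge0 .$$
Now fix the samples outside $I$. A constant rotation of the output space makes every $\lambda_i$, $i\in I$, nonzero on a smaller ball. ∎

Discarding samples preserves Assumption 1.

**Stationarity.** Let $u^h$ collect the $h$-th rows of the $U_j$. Define symmetric matrices $C^h$ by $\alpha^\top C^h\alpha'=\sum_i\lambda^h_i\operatorname{Cov}(\alpha,\alpha')(x_i)$. Criticality is equivalent to
$$\Psi^\top\lambda^h=0\quad(h\le k),\qquad\sum_hC^hu^h=0.\tag{1}$$

## B Proof of Lemma 1

Fix the $w_j$, and use the coordinates $Q_j=e^{b_j}U_j$ and $\pi_j=e^{b_j}$. Then $f=P/Z$, where $P$ and $Z$ are linear in $(Q,\pi)$. The derivative of the outputs is
$$(Q',\pi')\mapsto\Big(\frac{P'(x_i)-f(x_i)Z'(x_i)}{Z(x_i)}\Big)_{i\le n},$$
where $P',Z'$ are formed from $(Q',\pi')$. Its range is orthogonal to $\Lambda\ne0$, so its kernel has dimension at least $m(kD+1)-nk+1\ge2$.

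Choose a nonzero kernel element with $\pi'_m=0$. Since $\Psi$ is injective, $\pi'\neq0$. Put $\beta_j=\pi'_j/\pi_j$ and $\varphi=Z'/Z=\sum_j\beta_jg_j$.

The outputs on the data are exactly constant along $(Q+sQ',\pi+s\pi')$. For small $s$ these points are local minima, so (1) gives
$$\sum_i\frac{\lambda_i^h\,g_1(x_i)\,\bar x_i}{1+s\varphi(x_i)}=0 .$$
Expanding in $s$ yields $\sum_i\lambda^h_ig_1(x_i)\varphi(x_i)^p\,\bar x_i=0$ for all $p\ge0$ and all $h$. By Lagrange interpolation, the sum of $\lambda_i^hg_1(x_i)\bar x_i$ over each level set of $\varphi$ vanishes. A level set containing one sample of nonzero residual therefore contains at least $d+2$ such samples. ∎

## C Proof of Lemma 2

First consider the model before merging, and let $v\in\ker\Psi$. Moving $u^1$ in direction $v$ leaves $L$ constant. Since $\nabla^2L\succeq0$, this direction lies in the kernel of the Hessian. Its cross term with a gate direction $\alpha$ is $v^\top C^1\alpha=\sum_jv_j^\top H_j\alpha_j$, because $f_v(x_i)=0$. Hence
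$$v\in\ker\Psi\ \Longrightarrow\ H_jv_j=0\ \text{ for all }j.\tag{2}$$

If $w_j=w_l$ with $j\ne l$, take $v_j=e^{-b_j}\xi$ and $v_l=-e^{-b_l}\xi$ for arbitrary $\xi$. This gives $H_j=0$. Merging multiplies each $H_j$ by a positive constant, and each merged kernel vector lifts to an unmerged one. So the last assertion holds, and (2) remains true after merging.

Now work with the merged model. Fix a point of $\Omega$ and $v\in\ker\Psi$ at that point. Put $P_v=\sum_je_j\,v_j(x)$ and $\mu_i=\lambda_i/Z(x_i)$. By (1), $\sum_i\mu_ie_j(x_i)\bar x_i=0$ throughout $\Omega$. Differentiate this identity, pair it with $v_j$, and sum over $j$:
$$\sum_iP_v(x_i)\,\delta\mu_i+\sum_i\mu_i\nabla P_v(x_i)^\top\delta x_i+\sum_jv_j^\top H_j\,\delta(b_j,w_j)=0 .$$
The first sum vanishes because $v\in\ker\Psi$, and the third vanishes by (2). Since $\delta X$ is arbitrary and $\mu_i\ne0$, we get $\nabla P_v(x_i)=0$ for all $i$.

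Each partial derivative of $P_v$ is again of the form $P_{v'}$. So the finite-dimensional space $\{P_v:v\in\ker\Psi\}$ is invariant under all partial derivatives. If it were nonzero, its complexification would contain a common eigenfunction of these commuting operators. Such a function is a nonzero multiple of an exponential and cannot vanish at $x_1$.

Thus $P_v\equiv0$, and $v=0$ because the $w_j$ are distinct. Finally, $\Psi^\top\lambda=0$ gives $rD<n$. ∎

## D Proof of Lemma 3

In this section and the next, $d\ge d_0$ and $n>D(D+1)/2$ unless stated otherwise. By Lemma 2, $r+d=O(n/d)$. All implied constants are absolute.

Define
$$\mathcal K=\{\alpha:\alpha_r=0,\ C^h\alpha=0\text{ for all }h\},\qquad c=\dim\mathcal K,\qquad \sigma=(r-1)D-\operatorname{trdeg}\mathbb R(V)\ge0 .$$
Vectors $\alpha$ that are constant in $j$ lie in every $\ker C^h$, so the common kernel has dimension $c+D$. The second equation of (1) thus imposes $(r-1)D-c$ independent linear conditions on $(u^h)_h$. Since $Y$ is determined by $X,\Lambda,V$ and the $u^h$,
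$$\dim(X,\Lambda,V)\ge nd+k(n-rD)+(r-1)D-c.\tag{3}$$
The first equation of (1) gives $\dim(\Lambda\mid X,V)\le k(n-rD)$. Together with $\dim(V)\le(r-1)D$, this yields
$$\dim(X\mid V)\ge nd-c.\tag{4}$$
By (4) and Lemma 5, it suffices to prove that $c\le24n/25$.

Regard $f_v$ and $\operatorname{Cov}(\alpha,\alpha')$ as polynomials in $(x,g)$. For such a polynomial $G$, let $\nabla^\circ G$ be its gradient in $x$ with $g$ held fixed. Evaluating at $g=g(x_i)$, set
$$\mathcal JG=\big(G(x_i),\nabla^\circ G(x_i)\big)_{i\le n}\in\mathbb R^{nD}.$$
Let $\mathcal G$ be spanned by all $f_v$ and by all $\operatorname{Cov}(\alpha,\alpha')$ with $\alpha,\alpha'\in\mathcal K$. If $H_1=0$ on $\Omega$, include also $g_1x^\top Sx$ for all symmetric $S$.

**Claim 1.** $\dim\mathcal J\mathcal G\le rD+c-\sigma$.

**Proof.** Apply Lemma 6 with $a=(X,\Lambda)$, $\eta=V$ and $z_{ij}=w_j^\top x_i+b_j$. By (3), the resulting derivations $\partial$ form a space of dimension at least $nd+k(n-rD)-c+\sigma$. They annihilate every $g_j(x_i)$.

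Each such derivation satisfies
$$\sum_iG(x_i)\,\partial\lambda_i+\lambda_i\nabla^\circ G(x_i)^\top\partial x_i=0\qquad(G\in\mathcal G).$$
For $f_v$ and $g_1x^\top Sx$, this follows by applying $\partial$ to $\Psi^\top\lambda=0$ and to $H_1=0$. For the covariances, choose a basis of $\mathcal K$ with entries in $\mathbb F$. Applying $\partial$ to $C^1\alpha=0$ gives $\alpha'^\top(\partial C^1)\alpha=0$, which is the displayed identity.

Since all $\lambda_i\ne0$, the pairs $(\partial\lambda,\partial X)$ lie in a space of dimension $nD-\dim\mathcal J\mathcal G$. Given $\partial X$, equation (1) leaves at most $n-rD$ dimensions for each $\partial\lambda^h$ with $h\ge2$. Therefore
$$nd+k(n-rD)-c+\sigma\le nD-\dim\mathcal J\mathcal G+(k-1)(n-rD).\qquad∎$$

**Claim 2.** $c\le24n/25$.

**Proof.** Suppose not. Then $\mathcal K$ has codimension less than $n/25$ in $\mathbb R^{(r-1)D}$. Form $\lfloor d/3\rfloor$ disjoint triples of slope coordinates. The codimensions of the projections of $\mathcal K$ onto these triples sum to less than $n/25$. So, for some triple $B$, the projection onto $(\mathbb R^{r-1})^B$ has codimension $q\le n/(25\lfloor d/3\rfloor)$.

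Choose $J\subset\{1,\dots,r-1\}$ with $|J|=q+1$, which is possible since $r-1\ge c/D$. Note that $|J|D\le(3/25+O(1/d))n$. For each $l\in B$, dimension counting gives $\alpha^l\in\mathcal K$ with two properties: its $l$-th slope coordinates form a nonzero vector $\beta^l$ supported on $J$, and its other slope coordinates in $B$ vanish.

Let $\mathcal K'\subset\mathcal K$ consist of the $\alpha$ that vanish on the experts in $J$ and have zero slope coordinates in $B$. Then $\dim\mathcal K'\ge c-|J|D-3r$. For $\alpha\in\mathcal K'$ and $l,l'\in B$,
$$\nabla^\circ_{l'}\operatorname{Cov}(\alpha,\alpha^l)=-\mathbf 1_{l=l'}\Big(\sum_{j\in J}\beta^l_jg_j\Big)f_\alpha .$$
The nonzero function $\sum_{j\in J}\beta_j^le_j$ has $|J|D$ parameters. By Lemma 5, it vanishes at no more than $|J|D$ inputs. Since $\Psi$ is injective,
$$\dim\mathcal J\mathcal G\ge3\,(c-2|J|D-3r)\ge\Big(\frac{54}{25}-O(1/d)\Big)n .$$
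For large $d_0$ this exceeds $2n$, which contradicts Claim 1. ∎

This proves Lemma 3.

## E Proof of Lemma 4

If $n\le D(D+1)/2$, the matrices $\bar x_i\bar x_i^\top$ are independent, so $H_j\ne0$. Otherwise, suppose after relabeling that $H_1=0$ on $\Omega$.

Let $\mathcal G_0$ consist of the polynomials $f_v+g_1x^\top Sx$. The map $(v,S)\mapsto\mathcal J(f_v+g_1x^\top Sx)$ is injective. Indeed, each coordinate of the gradient $\nabla^\circ$ has the form $f_{v'}$. If the image is zero, injectivity of $\Psi$ first gives $S=0$, and the values then give $v=0$. By Claim 1,
$$\dim(\mathcal J\mathcal G/\mathcal J\mathcal G_0)\le c-\sigma-d(d+1)/2.\tag{5}$$
In particular $(r-1)D\ge c\ge dD/2$, so $r\ge4$.

Let $\mathcal K_0\subset\mathcal K$ consist of the vectors with zero slopes, so that $\dim\mathcal K_0\le r-1$. If $\sigma\ge r-1$, let $\mathcal K_1$ be the orthogonal complement of $\mathcal K_0$ in $\mathcal K$. Otherwise let $\mathcal K_1=\mathcal K$. In both cases $\dim\mathcal K_1\ge c-\sigma$.

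By (5), the condition $\mathcal J\operatorname{Cov}(\alpha,\alpha)\in\mathcal J\mathcal G_0$ consists of fewer than $\dim\mathcal K_1$ homogeneous quadratic equations. It therefore has a nonzero solution in the complexification of $\mathcal K_1$. Select complex $\alpha\ne0$, $v$ and $S$ analytically such that
$$G=\operatorname{Cov}(\alpha,\alpha)+g_1x^\top Sx+f_v\qquad\text{satisfies}\qquad\mathcal JG=0.$$
Write $\alpha_j=(\beta_j,a_j)$ and $\bar a=\sum_jg_ja_j$, and let $v_j'$ be the slope of $v_j$. Then $\nabla^\circ G=2\Gamma x+\gamma$, where
$$\Gamma=\sum_jg_ja_ja_j^\top-\bar a\bar a^\top+g_1S,\qquad\gamma=\sum_jg_j\big(2\beta_j(a_j-\bar a)+v_j'\big).$$
We derive a contradiction in five steps.

**Step 1: $\Gamma(x)$ has rank below 350 for every $x$.** Apply Lemma 6 with $a=X$, the same $z_{ij}$, and $\eta$ consisting of $V$ and the real and imaginary parts of $\alpha,v,S$. The tuple $\eta$ has at most $7n$ entries, so there are at least $nd-7n$ independent derivations. Applying them to $\nabla^\circ G(x_i)=0$ gives $\Gamma(x_i)\,\partial x_i=0$. Hence $\sum_i\operatorname{rank}\Gamma(x_i)\le7n$.

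Each $350\times350$ minor of $\Gamma$ thus vanishes at $49n/50$ or more inputs. It is determined by $V$ and $O(r)$ further parameters, so it vanishes identically by Lemma 3.

**Step 2: the $a_j$ span a space of bounded dimension.** Put $\hat a_j=(1,a_j)$ and
$$M(x)=\sum_je_j(x)\,\hat a_j\hat a_j^\top+e_1(x)\operatorname{diag}(0,S).$$
Taking a Schur complement gives $\operatorname{rank}M=1+\operatorname{rank}\Gamma$. Choose $\xi$ such that the numbers $w_j^\top\xi$ are distinct, and let $J_\pm=\{j:\pm(w_j-w_1)^\top\xi>0\}$. We claim that
$$\dim\operatorname{span}\{\hat a_j:j\in J_\pm\}\le\max_x\operatorname{rank}M(x).\tag{6}$$

Order the experts by decreasing $w_j^\top\xi$. In this order, greedily choose a basis $\hat a_{j_1},\dots,\hat a_{j_p}$ from $J_+$. Choose vectors $\ell_s$ with $\ell_s^\top\hat a_{j_t}=\mathbf 1_{s=t}$. Each $\ell_s$ annihilates every $\hat a_j$ that precedes $j_s$. So only experts that precede neither $j_s$ nor $j_t$ contribute to $\ell_s^\top M\ell_t$. Along $x=\tau\xi$ with $\tau\to\infty$, it follows that
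$$\frac{\ell_s^\top M\ell_t}{\sqrt{e_{j_s}e_{j_t}}}\longrightarrow\mathbf 1_{s=t}.$$
This proves (6) for $J_+$. Replacing $\xi$ by $-\xi$ proves it for $J_-$.

The $\hat a_j$ with $j\ne1$ therefore span at most 700 dimensions. The formula for $M$ then gives $\operatorname{rank}S\le1051$.

**Step 3: $\Gamma\equiv0$ and $\gamma\equiv0$.** By Step 2, low-rank factorizations describe $\alpha$ and $S$ with $O(r+d)$ parameters. A single coordinate of $\nabla^\circ G$ needs only $r$ entries of $v$ in addition. Lemma 3 gives $2\Gamma(x)x+\gamma(x)\equiv0$.

The entries of $Z^2\Gamma$ and $Z^2\gamma$ are sums of exponentials with constant coefficients. The functions $e^{w^\top x}$ and $x_le^{w^\top x}$ are linearly independent, so $\Gamma$ and $\gamma$ vanish separately.

**Step 4: all $a_j$ are zero.** Now $M$ has rank one. By (6), $a_j$ is constant on $J_+$ and on $J_-$, with values $a_\pm$. Suppose the $a_j$ are not all equal, and choose $\ell$ such that the numbers $\ell^\top a_j$ are not all equal. Put
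$$p_\pm=\ell^\top(a_\pm-a_1),\qquad s=\ell^\top S\ell,\qquad Z_\pm(\tau)=\sum_{j\in J_\pm}\frac{e_j(\tau\xi)}{e_1(\tau\xi)},$$
with $p_\pm=0$ if $J_\pm$ is empty. The identity $\ell^\top\Gamma\ell\equiv0$ becomes
$$(p_+-p_-)^2Z_+Z_-+(p_+^2+s)Z_++(p_-^2+s)Z_-+s\equiv0 .$$
The exponents in $Z_+$ are positive and those in $Z_-$ are negative. If the first term is identically zero, linear independence gives $s=p_+=p_-=0$, contrary to the choice of $\ell$.

Otherwise, $(Z_++\kappa)(Z_-+\kappa')$ is constant for suitable constants $\kappa,\kappa'$. Largest exponents add under multiplication, and so do smallest exponents. Each factor must therefore have a single term. Then $|J_+|=|J_-|=1$, which contradicts $r\ge4$.

So all $a_j$ equal $a_r=0$, and $\alpha$ lies in the complexification of $\mathcal K_0$. By the choice of $\mathcal K_1$, this forces $\sigma<r-1$.

**Step 5: $\beta=0$.** Steps 3 and 4 give $S=0$ and $v'_j=0$. So $G$ has only $O(r)$ parameters besides $V$, and Lemma 3 gives $G\equiv0$. With $Z_\beta=\sum_j\beta_je_j$ and $v_{j0}$ the first entry of $v_j$, this says
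$$Z_\beta^2=Z\sum_j(\beta_j^2+v_{j0})\,e_j.\tag{7}$$

There are only countably many possible rational linear relations among the $w_j$. Fix a point of $\Omega$ at which only the relations valid on all of $\Omega$ hold. Let $\rho$ be the rank of the group generated by the $w_j$ there. Then $\operatorname{trdeg}\mathbb R(V)\le\rho d+r-1$, so
$$\sigma\ge(r-1-\rho)\,d.$$
Identify this group with $\mathbb Z^\rho$, and let $n_j$ correspond to $w_j$. Then (7) is an identity of Laurent polynomials in $t\in(\mathbb C^*)^\rho$, with $Z=\sum_je^{b_j}t^{n_j}$.

Suppose that $Z$ has a repeated irreducible factor. On its zero set, which has dimension $\rho-1$, the derivatives of $Z$ vanish:
$$\sum_{j<r}e^{b_j}t^{n_j}\,n_j=0 .$$
These are $\rho$ independent linear equations on $(t^{n_j})_{j<r}$, and the map $t\mapsto(t^{n_j})_{j<r}$ is injective. So $\rho-1\le r-1-\rho$. This gives $\sigma\ge(r/2-1)d\ge r-1$, contrary to Step 4.

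Thus $Z$ is square-free, and (7) shows that $Z_\beta=hZ$ for a Laurent polynomial $h$. The Newton polytope of $Z_\beta$ is contained in that of $Z$, and Newton polytopes add under multiplication. So $h$ is constant, and all $\beta_j$ equal $\beta_r=0$. This contradicts $\alpha\ne0$.

The conclusion $r=m$ follows from Lemma 2. ∎

## F Proofs of Theorem 1 and the Extensions

**Proof of Proposition 1.** If the statement failed on a set of positive measure, Lemma 7 would give a regular family whose unmerged feature matrix is not injective. Lemma 4 says that no merging occurs, and Lemma 2 then gives a contradiction. ∎

**Proof of Theorem 1.** Suppose that local minima of positive loss exist on a set of positive measure. By Proposition 1, Lemma 1 applies to them for almost every such dataset. Pass to a regular family by Lemma 7, and let $n$ now denote its number of samples. By Lemma 4, $r=m$.

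Select $\beta$ from Lemma 1 analytically. Let $\varphi_1,\dots,\varphi_\ell$, with $\ell\le n/(d+2)$, be the values of $\sum_j\beta_jg_j$ on the inputs. This function is nonconstant, because $\beta$ is nonconstant and the $w_j$ are distinct. So
$$G(x)=\prod_{s=1}^\ell\Big(\sum_j\beta_jg_j(x)-\varphi_s\Big)$$
is nonzero. It vanishes at all $n$ inputs and has $r-1+\ell$ parameters besides $V$.

If $n>D(D+1)/2$, this contradicts Lemma 3, since $r+\ell\le2n/D$.

If $n\le D(D+1)/2$, Lemmas 2 and 5 give
$$rD+1\le n\le(r-1)D+r-1+\ell,$$
so $r+\ell\ge D+2$. But $r<(D+1)/2$ and $\ell\le D/2$, a contradiction. ∎

**Proof of Corollary 1.** At a critical point of positive loss, (1) gives $\operatorname{rank}\Psi<n\le mD$. By Proposition 1, the point is a strict saddle.

To attain zero loss, sort the inputs along a generic direction $\xi$. Choose increasing thresholds $s_j$ that separate them into $m$ consecutive, possibly empty, groups of at most $D$ points. Give expert $j$ the logit $T\,(j\,\xi^\top x-s_1-\dots-s_{j-1})$. As $T\to\infty$, the matrix $\Psi$ tends to a block diagonal matrix of rank $n$. So it has rank $n$ for large finite $T$. ∎

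**Proof of Proposition 2.** Let the rows of $\Lambda$ be $\nabla A(f(x_i))-y_i$. Equations (1) and (2) and Lemma 1 are unchanged, and $Y$ is still determined by $\Lambda$ and the outputs. In Lemma 7, $J_i^\top J_i$ becomes $J_i^\top(\nabla^2A)J_i$, and we take $T_i=(\partial\theta/\partial y_i)\nabla^2A$. This requires only that $A$ be analytic and definable with $\nabla^2A\succ0$. These properties hold and are preserved by rotation. The loss enters nowhere else. ∎

## G Proof of Theorem 2

We use one background expert and $m-1$ local experts. Each local expert has its own block of $d+2$ inputs, and the blocks interact through one further input at the origin.

**Step 1: a block.** Let $s_1,\dots,s_d\in\mathbb R^{d-1}$ be the vertices of a regular simplex centered at zero. A block consists of the points $(1,0)$, $(2,0)$ and $(3,s_l)$ for $l\le d$.

Given $\tau_*>\tau'>0$, choose $A>0$ so that
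$$h(\tau)=A\big[(\tau-\tau_*)^2(\tau-\tau')+\tau_*^2\tau'\big]=c_1\tau+c_2\tau^2+c_3\tau^3$$
satisfies $h(1)=1$. Take $\nu\in\mathbb R^3$ with nonzero entries, $\sum_t\nu_t=1$ and $\sum_tt\nu_t=0$. Give the points with first coordinate $t$ the target $F_t=-1+c_t/\nu_t$, so that $\sum_t\nu_tF_t=0$. Put
$$\gamma(\tau)=\frac{c_1\tau}{\nu_1}-\frac{2c_2\tau^2}{\nu_2}+\frac{c_3\tau^3}{\nu_3}.$$
We use two types of block, where $0<\rho<1/5$.

| Type | $(\tau_*,\tau')$ | $\nu$ | $h(\tau_*)$ | $\gamma(\tau)/A$ |
|---|---|---|---|---|
| I | $(\frac16,\frac1{12})$ | $(1,1,-1)$ | $\frac1{276}$ | $\frac{\tau}{18}+\frac56\tau^2-\tau^3$ |
| II | $(2,\rho)$ | $(\frac52,-2,\frac12)$ | $\frac{4\rho}{1+3\rho}$ | $\frac85(1+\rho)\tau-(4+\rho)\tau^2+2\tau^3$ |

Both types have $\gamma(1)<0<\gamma(\tau_*)$, and type I also has $\gamma(\tau')>0$. Take one block of type I and $m-2$ blocks of type II. Since $m\ge4$, we can choose $\rho$ so that the values $h(\tau_*)$ sum to one.

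Mix the constant expert $-1$, with logit zero, and an affine expert $q/\pi$, with logit $w^\top x+\log\pi$. This mixture fits a block exactly when
$$q(x)-\pi F_t=(F_t+1)\,e^{-w^\top x}\quad\text{at each of its points.}$$
This linear system for $(q,\pi)$ is nonsingular, because $F_1-2F_2+F_3=\gamma(1)\ne0$.

Write $w=(-\log\tau,w')$. Average the equations over the simplex, and combine the three resulting equations first with weights $\nu$ and then with weights $(1,-2,1)$. This gives
$$q(0)=c_1\tau+c_2\tau^2+\frac{c_3\tau^3}{d}\sum_le^{-w'^\top s_l},\qquad\pi\big|_{w'=0}=-\frac{\gamma(\tau)}{\gamma(1)} .$$
At $(\tau,w')=(\tau_*,0)$, we have $\pi>0$, and $q(0)$ has a nondegenerate local minimum in $w$ with value $h(\tau_*)$. For type I, the point $(\tau',0)$ also has $\pi>0$ and the same value of $q(0)$, but the derivative in $\tau$ is nonzero there.

**Step 2: placing the blocks.** For distinct angles $\phi_1,\dots,\phi_{m-1}\in[0,2\pi)$, let
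$$\mathbf p_j=(\cos\phi_j,\sin\phi_j,1,0,\dots,0),\qquad\mathbf n_j=(\cos\phi_j,\sin\phi_j,-1,0,\dots,0).$$
Then $\mathbf n_j^\top\mathbf p_j=0$ and $\mathbf n_j^\top\mathbf p_l<0$ for $l\ne j$. Place block $j$ by the linear map
$$E_j(t,s)=t\,\mathbf p_j+B_js\pm\tfrac12\delta\,t\,\mathbf n_j .$$
Here $B_j:\mathbb R^{d-1}\to\mathbf n_j^\perp$ is a fixed isomorphism of small norm, and the sign is that of $-\log\tau_*$. The map $E_j$ is invertible for $\delta>0$.

Add the origin, and add $D$ affinely independent background inputs near $(0,0,1,0,\dots,0)$ with target $-1$. This gives $m(d+2)$ inputs. Repeat background inputs to reach $n$.

Let the background expert be an affine function $q_0$ with logit zero. Fixing this logit loses nothing, since $L$ is invariant under a common shift of the logits. Parameterize expert $j$ by $(q_j,\pi_j,w_j)$ as in Step 1, in the coordinates $E_j^{-1}x$.

For small $\delta$, every nonzero input $x$ outside block $j$ has $\mathbf n_j^\top x$ negative and bounded away from zero. Its coordinates $(t,s)=E_j^{-1}x$ satisfy $t=\pm\mathbf n_j^\top x/\delta$ and $\|s\|=O(|t|)$. So, on small fixed neighborhoods of the parameters in Step 1, the contribution of expert $j$ at $x$ tends to zero uniformly as $\delta\to0$. This includes the second point of type I, since $\tau'$ and $\tau_*$ are both less than one.

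The outputs therefore converge uniformly to those of a limit model. In this model only $q_0$ acts on the background inputs, and only $q_0$ and expert $j$ act on block $j$. The output at the origin is
$$\Phi=\frac{q_0(0)+\sum_jq_j(0)}{1+\sum_j\pi_j}.$$

**Step 3: the local minimum.** Let $\theta_*$ have $q_0\equiv-1$ and every block at $(\tau_*,0)$. Let $\theta'$ be the same, except that the type I block is at $(\tau',0)$.

By the nonsingularity in Step 1, the outputs $F$ at the distinct nonzero inputs, together with $W=(w_j)$, are local coordinates of the limit model near both points. At both points $F$ equals the target vector $F_*$, and $\Phi=0$. At $\theta_*$, we have $\nabla_W\Phi=0$ and $\nabla_W^2\Phi\succ0$. At $\theta'$, we have $\nabla_W\Phi\ne0$.

With multiplicities $\omega_i\ge1$, the limit loss is
$$\tfrac12\sum_i\omega_i(F_i-y_i)^2+\tfrac12\big(\Phi(F,W)-y_0\big)^2 .$$
Choose the labels $y_0=-\varepsilon$ and $y_i=F_{*i}+\varepsilon\,\partial_{F_i}\Phi(\theta_*)/\omega_i$. Then $\theta_*$ is a critical point of positive loss. Its Hessian has $F$-block at least $I-O(\varepsilon)$, cross block $O(\varepsilon)$, and $W$-block $\varepsilon\nabla^2_W\Phi$. It is therefore positive definite for small $\varepsilon>0$. The output map is a submersion at $\theta'$, so some nearby $\theta''$ has zero loss.

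Fix such an $\varepsilon$. On a small closed ball around $\theta_*$, the limit loss satisfies
$$\min_{\text{boundary}}L>L(\theta_*),\qquad\min_{\text{ball}}L>L(\theta'').$$
These strict inequalities persist for the actual model at a small $\delta>0$, and then for all nearby datasets. For each of these datasets, a minimizer over the ball is an interior local minimum that is not global. ∎
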